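# A Short Proof of the Competitive Bound for Online Network Construction

Claude

*Autonomous unpublished manuscript*

**Abstract** In Online Network Construction, subsets of a set of $n$ vertices arrive one by one, and each must be made to induce a connected subgraph by buying edges. Angluin, Aspnes and Reyzin gave a polynomial time $O(n\log n)$-competitive algorithm for arbitrary edge costs. We give a short, self-contained proof of their theorem. It needs no fractional relaxation, minimum cuts, estimate of the optimum, or separate rounding stage. Our algorithm always satisfies the constraints, and its guarantee holds against an adaptive adversary. Separately, we show that the ratio $O(n\log n)$ is optimal against such an adversary.

**Keywords** online algorithms · connectivity constraints · local ratio

## 1 Introduction

Suppose that groups of users form over time, and that each group must be able to communicate using only its own members as relays. When a group appears, the operator of the network buys enough links to connect it. A link may serve many groups, but the operator does not know which groups are still to come. How much must this ignorance cost?

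Angluin, Aspnes and Reyzin [3] showed that a factor of $O(n\log n)$ suffices for $n$ users, whatever the links cost. This result, Theorem 7 of [3], is their main theorem on the online problem, and it is the theorem we reprove.

### 1.1 Past Work

Korach and Stern [10] introduced the offline problem, and [3] showed that it is hard to approximate within $\Omega(\log n)$. That result already has a very short proof, which we do not improve (see [9], and also [8]). Given a Hitting Set instance on a universe $U$ with optimum $h\ge1$, add $|U|^2$ new vertices, and require $C\cup\{w\}$ to be connected for every set $C$ and new vertex $w$. A clique on $U$ and $h$ edges from each $w$ form a solution with at most $2h|U|^2$ edges. Conversely, in any solution the neighbors in $U$ of each $w$ form a hitting set. So the logarithmic hardness of Hitting Set [14] transfers with a loss of a factor of 2.

The proof of the online theorem in [3] has two layers. The first, following Alon et al. [1], maintains a fractional solution. It guesses the optimum, rescales the costs, augments along minimum cuts, and is analyzed with a logarithmic potential. The second layer rounds this solution with random thresholds, and succeeds with high probability. The primal-dual method [7] removes the guessing but keeps both layers. Borst, Eliáš and Venzin [6] use martingales to analyze such rounding when requests depend on earlier random choices. An alternate proof in [3] invokes the Online Set Cover theorem [2] on an instance of exponential size.

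The algorithm closest to ours is the set cover algorithm of Berman and DasGupta [5]. It also works directly with growing purchase probabilities and falls back on a cheapest set. Their analysis, which aims at sharp constants against an oblivious adversary, uses three kinds of accounts and specialized tail bounds.

Our ingredients are known. Subtracting a common amount from residual costs is due to Bar-Yehuda and Even [4]. Doubling weights comes from [13] and [2]. The exponential weight of an uncovered element appears in [2], and [6] combines a martingale for each element with a union bound. The simplification comes from how we combine them. An edge gets a coin toss each time its full cost has been paid, and payments are made only to cuts of small total probability. With these rules, the factors $\log n$ and $n$ each follow from counting the payments.

### 1.2 Preliminaries

Let $V$ be a set of $n\ge2$ vertices. Every pair $e$ of vertices is a possible edge, with a known cost $c_e\ge0$. In the **Online Network Construction** problem, finitely many **constraints** $S\subseteq V$ arrive in turn. When $S$ arrives, the algorithm must buy edges until $S$ induces a connected subgraph. Purchases are permanent. We write ALG for their total cost, and OPT for the least cost of an edge set satisfying all the constraints.

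An **adaptive adversary** chooses each constraint after seeing all earlier purchases and coin tosses. An algorithm is **$\rho$-competitive** if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathbb E[\mathrm{OPT}]$ against every such adversary.

A **cut** is the set of all possible edges between two disjoint nonempty subsets of $V$. Each vertex lies in the first subset, the second, or neither, so there are at most $3^n$ cuts. A cut is **open** if none of its edges has been bought.

### 1.3 Our Results

In Subsection 2.1 we prove the theorem of [3] with the explicit ratio $(2n+2)(2\log_2n+1)$. Like the polynomial time algorithm of [3], ours is randomized. The only probabilistic inequality we use is Markov's.

In Subsection 2.2, which is not needed for that proof, we raise the $\Omega(n)$ lower bound of [3] to $\Omega(n\log n)$. This closes a gap left open there.

## 2 Online Network Construction

### 2.1 The Upper Bound

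**Theorem 1** *The **Online Network Construction** problem on $n$ vertices with arbitrary costs has a polynomial time $O(n\log n)$-competitive algorithm.*

*Proof* Let $k=\lceil\log_2\binom n2\rceil\le2\log_2n$. Algorithm 1 keeps a balance $b_e$ and a probability $p_e$ for each edge. We write $p(D)=\sum_{e\in D}p_e$.

---

**Algorithm 1** Initially $b_e=c_e$ and $p_e=2^{-k}$ for every $e$. While the current constraint $S$ is not connected, let $D$ be the cut between one component of $S$ and the rest of $S$, and take one of the following steps.

- **Toss step**, if $p(D)\le2n+1$. Let $f\in D$ have the smallest balance, and let $y=b_f$. *Pay* $y$ to every edge of $D$, that is, subtract $y$ from its balance. Then *toss* $f$: with probability $p_f$ buy it, and otherwise double $p_f$ and refill $b_f$ to $c_f$.
- **Repair step**, if $p(D)>2n+1$. Buy a cheapest edge of $D$.

---

The chosen cut $D$ is always open. An edge fails at most $k$ tosses, since its probability is then 1. Every step is a failed toss or a new purchase, so the whole run has at most $(k+1)\binom n2$ steps. Hence the algorithm runs in polynomial time and satisfies every constraint.

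Let $Y$ be the sum of the amounts $y$ over all toss steps. We claim the following.

1. $Y\le(k+1)\,\mathrm{OPT}$ in every run.
2. The expected cost of the edges bought in toss steps is at most $(2n+1)\,\mathbb E[Y]$.
3. The expected cost of the edges bought in repair steps is at most $\mathbb E[Y]$.

Together these give $\mathbb E[\mathrm{ALG}]\le(2n+2)(k+1)\,\mathbb E[\mathrm{OPT}]$, as required.

*First claim.* Each chosen cut splits a constraint in two, so it contains an edge of the optimal solution. The edges of that solution are therefore paid at least $Y$ in total. An edge $e$ is paid at most $(k+1)c_e$, because its balance is never negative and is refilled at most $k$ times.

*Second claim.* Given the past, a toss of $f$ has expected cost $p_fc_f$. Since its balance was last filled, $f$ has been paid exactly $c_f$, and $p_f$ has not changed. So if we weight each payment by the current probability of the edge receiving it, the weighted payments total at least the sum of $p_fc_f$ over all tosses. The weighted payments in one step add up to $y\,p(D)\le(2n+1)y$. Sum over the steps and take expectations.

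*Third claim.* Fix any cut $D$, and let $\gamma$ be the cost of its cheapest edge. It is repaired at most once, at cost $\gamma$. No repair of $D$ occurs before one of its edges is tossed, since until then $p(D)\le1$. Such a toss implies $Y\ge\gamma$, because the tossed edge has been paid its full cost.

Condition on the history up to the moment just before the first toss of an edge of $D$. From that moment, follow the quantity

$$
Z=\begin{cases}\exp(p(D))&\text{if $D$ is open,}\\ 0&\text{otherwise,}\end{cases}
$$

and freeze it if it ever exceeds $\exp(2n+1)$. It starts at no more than $\exp(1)$. It can grow only through a toss of some $f\in D$, possibly in a step for another cut. That toss sets $Z$ to 0 with probability $p_f$, and otherwise multiplies it by $\exp(p_f)$. Since $(1-p_f)\exp(p_f)\le1$, no step increases $Z$ in conditional expectation, whatever the adversary does. The number of steps is bounded, so the final value of $Z$ has expectation at most $\exp(1)$.

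A repair of $D$ requires $Z>\exp(2n+1)$, so by Markov's inequality it has conditional probability at most $\exp(-2n)$. The expected cost of repairing $D$ is thus at most

$$
\gamma\,\Pr[Y\ge\gamma]\,\exp(-2n)\le\exp(-2n)\,\mathbb E[Y].
$$

Summing over at most $3^n<\exp(2n)$ cuts proves the claim. $\square$

### 2.2 A Matching Lower Bound

The adversary below works in stages. Within a stage it discards the vertices that the algorithm has connected, as in Theorem 6 of [3]. Between stages it uses random bits to make old purchases useless, a device from the set cover lower bounds of Korman [11] and Levin [12].

**Theorem 2** *Against an adaptive adversary, every algorithm for **Online Network Construction** on $n$ vertices has competitive ratio $\Omega(n\log n)$, even with unlimited running time and all costs in $\{0,1\}$.*

*Proof* For large $n$, let $\ell$ be the largest power of 2 with $\exp(4\ell)\le n/2$, so that $\ell=\Theta(\log n)$. There are $\ell^2$ stages. For each $x\in\{1,2,4,\dots,\ell\}$, partition the stages into $x$ equal blocks. A **forecast** of size $x$ consists of $x$ stages from one of these blocks, together with a bit for each of those stages. Using $x\le2^x$ and $x!\le x^x$, the number of forecasts is

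$$
\sum_x x\,2^x\binom{\ell^2/x}{x}\le\sum_x\left(\frac{(2\ell)^x}{x!}\right)^2\le\exp(4\ell)\le\frac n2 .
$$

Let $A$ contain one vertex for each forecast, and let $B=V\setminus A$, so $|B|\ge n/2$. Edges between $A$ and $B$ cost 1, and all others are free.

At the start of stage $t$, the adversary draws a fair bit $z_t$. Let $A_t$ be the set of forecasts that include stage $t$ and have bit $z_s$ at each of their stages $s\le t$. This set is nonempty, as it contains a forecast of size 1. Let $W$ denote the current set of vertices of $B$ with no bought edge to $A_t$. While $|W|>|B|/2$, the adversary presents $A_t\cup W$, which forces $W$ to shrink. Let $B_t$ be the last set $W$ presented in the stage, or $B$ if there was none. Then $|B_t|>|B|/2$.

We first bound ALG. At the end of each stage $t$, count the bought edges between $A_t$ and $B$. There are at least $n/4$ of them. Consider an edge at the time it is bought, and let $a$ be its end in $A$. It may be counted in the current stage. It is counted in the $j$th later stage of the forecast $a$ only if $a$ correctly predicts $j$ bits not yet drawn. So it is counted at most $1+\sum_{j\ge1}2^{-j}=2$ times in expectation, and

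$$
\mathbb E[\mathrm{ALG}]\ge\ell^2n/8 .
$$

We now bound OPT. Say that an edge between $A_t$ and $B_t$ *covers* stage $t$. Together with the free edges, it satisfies every constraint of that stage. We cover all the stages greedily, in hindsight.

If $u\ge1$ stages remain uncovered, let $x$ be the power of 2 with $x^2\le u<4x^2$. One of the $x$ blocks contains $x$ uncovered stages. The forecast $a$ consisting of these stages and their true bits belongs to $A_t$ for each of them. By averaging, some $v\in B$ belongs to $B_t$ for at least half of them. We take the edge $\{a,v\}$, which covers at least $x/2$ new stages. Each value of $x$ is therefore used at most $8x$ times, and

$$
\mathrm{OPT}\le8(1+2+4+\dots+\ell)<16\ell .
$$

The competitive ratio is at least $n\ell/128=\Omega(n\log n)$. $\square$

## 3 Discussion and Open Problems

With arbitrary costs and an adaptive adversary, the optimal competitive ratio is $\Theta(n\log n)$. In the upper bound, the factor $\log n$ is the number of times a balance can be filled, and the factor $n$ is the logarithm of the number of cuts.

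We do not know whether a deterministic polynomial time algorithm attains this ratio. Our lower bound uses both adaptivity and free edges, so it does not settle the optimal ratio for oblivious adversaries or for uniform costs.
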